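# A Nearly Quadratic Lower Bound for Second-order Riemannian $K$-means with a Small Barrier Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Hou, Chen and Zhang solve a log-barrier relaxation of $K$-means by a Riemannian Newton method whose iterations cost time linear in the sample size $n$. We show that the number of iterations can also be nearly linear. Consider an equal-weight Gaussian mixture with noise level $\sigma$ and centroid distances at most $\sigma\log n$, a range that contains the exact recovery threshold. Fix the dimension and search rank, start from a small random perturbation of their initial point, and choose the barrier weight by their tuning rule. With high probability, each of the first $n/\operatorname{polylog}n$ iterates has a Hessian eigenvalue below $-\sigma^2n/\operatorname{polylog}n$. This holds for every schedule of exact cubic-regularized or trust-region steps that achieves sufficient decrease and never collapses a column of the factor in a single step. For a smaller barrier weight, it also holds under any line search with bounded steps. Both results follow from a deterministic lower bound that applies to every instance meeting explicit nondegeneracy conditions.

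## 1 Introduction

The $K$-means problem asks for a partition of points $X_1,\dots,X_n\in\mathbb R^d$ into $K$ groups of least total variance. On Gaussian mixtures, the semidefinite relaxation of Peng and Wei [14] recovers the planted partition down to the information-theoretic threshold [5], but it has $n^2$ variables. Nonnegative low-rank factorization [22] reduces this number to $nr$. Xu, Hou, Chen and Zhang [19] enforce nonnegativity with a barrier of weight $\mu>0$:

$$
\min_{U\in\mathbb R^{n\times r},\ U>0}\Big\{-\|X^\top U\|^2-\mu\sum_{i,j}\log U_{ij}\ :\ UU^\top\mathbf 1=\mathbf 1,\ \|U\|^2=K\Big\}.\tag{1}
$$

Here $X$ has rows $X_i^\top$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. They parameterize the equality constraints by a product manifold and implement a cubic-regularized Newton step in $n\cdot\operatorname{poly}(r,d)$ time. Combining this with the standard iteration bound, they report a total time of $n\cdot\epsilon^{-3/2}\cdot\operatorname{poly}(r,d)$ to reach an $\epsilon$-second-order critical point.

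The standard bound hides constants that depend on the barrier. Such constants are often pessimistic, and one might expect adaptive regularization to avoid them. We show that here it cannot.

### 1.1 Contributions: Cheap iterations, but nearly $n$ of them

Our first result, Theorem 1, is a lower bound for each individual instance. It assumes well-conditioned data, that no feasible factor is close to an affine function of the data, and a start whose rows are spread out. Suppose the parameters in these assumptions are polylogarithmic, and scale the data covariance to have norm one. Up to logarithmic factors, a regularized Newton method that avoids sudden column collapse then needs

- $\min\{n,\mu^{-1/3}\}$ iterations with arbitrary damping and bounded steps;
- $\min\{n,\mu^{-1}\}$ iterations with full steps and sufficient decrease, provided the data term outweighs the barrier at the start.

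The regularization parameters and step sizes may be chosen with complete knowledge of the instance. The weight $\mu$ may also be decreased during the run.

Our second result, Theorem 2, verifies the assumptions for Gaussian mixtures and a random perturbation of the initial point of [19]. At this start, the tuning rule of [19] gives $\mu\le\sigma^2\operatorname{polylog}(n)/n$. The total time is therefore at least $n^2/\operatorname{polylog}n$, even for constant $\sigma$ and $\epsilon$.

### 1.2 Related work

The rate $\epsilon^{-3/2}$ is sharp for cubic regularization [3] and optimal in the oracle model [2]. These results use specially constructed functions and do not address (1).

Lower bounds for interior-point methods also rely on constructed instances. Powell [15] showed that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints. Todd and Ye [17] proved an $\Omega(n^{1/3})$ bound for long-step primal-dual methods, and Allamigeon et al. [1] showed that log-barrier path following is not strongly polynomial. Our bound concerns typical data and does not involve a central path.

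Two earlier observations are closest to our mechanism. Wright [18] explained why a primal Newton step can be infeasible after the barrier weight is reduced. Hinder and Ye [8] showed that fixed-step gradient descent on a log barrier can be exponentially slow. They avoid this by adapting the steps, and obtain an $O(\mu^{-7/4})$ bound for a trust-region method that finds approximate Fritz John points. We give an obstruction for (1) that survives adaptation. We know of no earlier iteration lower bound for this problem. Our use of a random perturbation to obtain anticoncentration is borrowed from smoothed analysis [16].

Nonnegative factorizations can also have spurious local minima [21]. Our results are independent of that issue, since they concern the time to reach any second-order critical point. They do not apply to projection methods for $K$-means [20, 22], or to barrier methods that measure steps in a locally rescaled norm [6, 13].

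## 2 Background

### 2.1 The product manifold

Let $r>K\ge2$ and $k=K-1$. Centering the data changes (1) by a constant, so we take $X^\top\mathbf 1=0$. Put $\Sigma=X^\top X/n$ and $\Lambda=\lambda_{\max}(\Sigma)$.

The manifold of [19] is $\mathcal V\times\operatorname{Orth}(r)$ with the Frobenius metric, where
$$\mathcal V=\{V\in\mathbb R^{n\times(r-1)}:\mathbf 1^\top V=0,\ \|V\|^2=k\}.$$
Let $q^\top$ be the first row of $Q\in\operatorname{Orth}(r)$, and let $\hat Q$ consist of the other rows. The factor and the objective are
$$
U=n^{-1/2}\mathbf 1q^\top+V\hat Q,\qquad f_\mu(V,Q)=-\|X^\top V\|^2-\mu\sum_{i,j}\log U_{ij}.
$$
We call $(V,Q)$ *feasible* if $U>0$. A tangent vector has the form $\xi=(P,Q\Omega)$, with $\mathbf 1^\top P=0$, $\langle V,P\rangle=0$ and $\Omega^\top=-\Omega$. The projection retraction of [19] is
$$
V^+=\frac{V+P}{\zeta},\qquad \zeta=\sqrt{1+\|P\|^2/k},\qquad Q^+=Q(I+\Omega)(I-\Omega^2)^{-1/2}.\tag{2}
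$$

**Rescaled rows.** We write $u_i$, $v_i$ and $p_i$ for $\sqrt n$ times the $i$th row of $U$, $V$ and $P$, viewed as column vectors. The same convention applies to the matrices $Y,E,Z$ in the proofs. Thus
$$
u_i=q+\hat Q^\top v_i,\qquad \frac1n\sum_iu_i=q,\qquad\langle q,u_i\rangle=1,\qquad\|u_i\|^2=1+\|v_i\|^2.\tag{3}
$$
In particular, $q$ records the column sums of $U$. The *excess barrier*
$$\Psi(U)=-\frac1n\sum_{i,j}\log(\sqrt r\,u_{ij})$$
is nonnegative, by Jensen's inequality and $\|q\|=1$.

A matrix with $n$ rows is *affine* if its columns lie in the span of $\mathbf 1$ and the columns of $X$. We write $\Pi$ for the orthogonal projection onto this span.

### 2.2 Regularized Newton methods

A *run* is a sequence of feasible points $(V_t,Q_t)$, each obtained from the previous one by (2), together with weights $\mu=\mu_0\ge\mu_1\ge\dots>0$. Its steps satisfy
$$
(H_t+\lambda_tI)\xi_t=-\tau_tg_t,\qquad H_t+\lambda_tI\succeq0,\qquad\lambda_t\ge0,\qquad0\le\tau_t\le1.\tag{4}
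$$
Here $g_t$ and $H_t$ are the Riemannian gradient and Hessian of $f_{\mu_t}$. Rejected trial steps are not counted.

Exact trust-region steps satisfy (4) with $\tau_t=1$ [11]. So do exact minimizers of the model with cubic term $L_t\|\xi\|^3/6$, for which $\lambda_t=L_t\|\xi_t\|/2$ [4, 12]. A line search corresponds to $\tau_t<1$.

Fix a parameter $R\ge r$. A run is *bounded* if $\|\xi_t\|\le R$ for all $t$. It is a *full-step descent run* if, for all $t$, we have $\tau_t=1$ and
$$
f_{\mu_t}(V_t,Q_t)-f_{\mu_t}(V_{t+1},Q_{t+1})\ge\frac1R\Big(|\langle g_t,\xi_t\rangle|+\lambda_t\|\xi_t\|^2\Big).\tag{5}
$$
The cubic model predicts a decrease of $|\langle g_t,\xi_t\rangle|/2+\lambda_t\|\xi_t\|^2/6$, and the quadratic model predicts at least that much. So the usual ratio test, with any threshold of at least $6/R$, implies (5).

Finally, a run is *guarded* if each step satisfies
$$
q_{t+1}\ge q_t/R\ \text{ entrywise},\qquad\text{or}\qquad\|\xi_t\|\le R^{-c_0},\tag{6}
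$$
where $c_0$ is the absolute constant in Theorem 1. This excludes only long steps that shrink an entire column sum by a factor greater than $R$. The fraction-to-the-boundary rule $U_{t+1}\ge U_t/R$ implies (6). We show below that a large enough cubic regularizer does too.

An $\epsilon$-second-order critical point must satisfy $\lambda_{\min}(H_t)\ge-\sqrt\epsilon$. This is the condition that we show fails.

## 3 Lower bounds for $K$-means as manifold optimization

We make one assumption on the data and one on the start.

**Assumption 1 (Nondegenerate data).**

1. $\Sigma\succ0$, and $\|X_i\|^2\le R\,\lambda_{\min}(\Sigma)$ for all $i$.
2. Every feasible $(V,Q)$ satisfies $\|(I-\Pi)V\|\ge1/R$.

Without positivity, the data term would be optimized by an affine $V$. The second condition says that positivity keeps $V$ away from all affine matrices.

**Assumption 2 (Spread start).** The start $(V_0,Q_0)$ is feasible, and the following hold for some $\beta\ge1$ and $N>0$ and every unit vector $\theta\in\mathbb R^{r-1}$.

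1. $\|(I-\Pi)V_0\theta\|\ge1/R$, and $\|v_{0,i}\|\le R$ for all $i$.
2. For every affine function $\varphi:\mathbb R^d\to\mathbb R$ and every $x\ge1/(\beta N)$,
$$\#\{i:|\langle\theta,v_{0,i}\rangle+\varphi(X_i)|\le x\}\le\beta xn.$$

The second condition is supplied by randomness in the start alone. An *$s$-perturbation* of $\bar V\in\mathcal V$ is obtained by adding to each $\bar v_i$ an independent uniform point of the ball of radius $s$, then centering and rescaling to return to $\mathcal V$.

**Lemma 1.** *Fix any data, any $\bar V\in\mathcal V$ and $0<s\le1/2$. With probability at least $1-1/n$, an $s$-perturbation of $\bar V$ satisfies Assumption 2.2 with*
$$\beta=\frac{96r}{s},\qquad N\ge\frac{c\,n}{(r+d)\log(nr/s)},$$
*where $c>0$ is an absolute constant.*

**Theorem 1 (Lower bound for every schedule).** *There are absolute constants $c_0,c_1$ with the following property. Suppose Assumptions 1 and 2 hold, put $\nu=\mu/\Lambda$, and consider a guarded run from $(V_0,Q_0)$. Then*
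$$\lambda_{\min}(H_t)\le-\frac{n\Lambda}{R^3}\qquad\text{for all }0\le t<T$$
*in each of the following cases.*

*(a) The run is bounded, and*
$$T=\Big\lfloor R^{-c_1}\min\big\{N,\ (\beta^3\nu)^{-1/3}\big\}\Big\rfloor.$$

*(b) The run is a full-step descent run, $\|X^\top V_0\|^2\ge\mu n(1+\Psi(U_0))$, and*
$$T=\Big\lfloor R^{-c_1}\min\Big\{N,\ \frac1{\beta^3\nu\log^2(3+1/\nu)}\Big\}\Big\rfloor.$$

The Hessian of the data term has operator norm at most $2n\Lambda$. The negative curvature is thus large on the scale of the problem, and the conclusion persists if the tolerance is measured relative to that scale.

For cubic regularization, the guard in case (b) is automatic once
$$L_t\ge2R^{3c_0+2}\,n\Lambda.\tag{7}$$
Indeed, in that case the total decrease is at most $n\Lambda k$ (see Step 4 of Appendix B). So (5) gives $\|\xi_t\|^3\le2R^2n\Lambda/L_t\le R^{-3c_0}$.

We now specialize to the model of [19]. For $r$ dividing $n$, its initial point has $n/r$ rescaled rows equal to each of
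$$
\frac{\mathbf 1_r}{\sqrt r}+\sqrt{\frac{rk}{r-1}}\Big(\mathbf e_j-\frac{\mathbf 1_r}{r}\Big),\qquad j=1,\dots,r.
$$
Let $(\bar V,Q_0)$ represent this point. The appendix of [19] recommends, as a heuristic, keeping the initial barrier term below twenty times the data term. Taking the data term in absolute value, the rule is
$$
-\mu\sum_{i,j}\log(U_0)_{ij}\le20\,\|X^\top V_0\|^2.\tag{8}
$$

**Theorem 2 (Gaussian mixtures).** *Fix $d\ge1$ and $r>K\ge2$, let $n\to\infty$ through multiples of $r$, and put $R=\log^3n$. Draw the data independently from an equal-weight mixture of $K$ Gaussians with covariance $\sigma^2I$ and pairwise centroid distances at most $\sigma\log n$. Let $V_0$ be an $s$-perturbation of $\bar V$, independent of the data, with $n^{-10}\le s\le1/(24r^2)$.*

*There is an absolute constant $c$ such that, with probability tending to one,*
$$\lambda_{\min}(H_t)\le-\frac{\sigma^2n}{2\log^9n}\qquad\text{for all }t\le\frac n{\log^cn}.$$
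*This holds simultaneously for all guarded runs from $(V_0,Q_0)$ of the following kinds:*

*(a) bounded runs with $\mu\le\sigma^2(s/n)^3$;*

*(b) full-step descent runs whose initial weight satisfies (8), provided $s$ does not depend on $n$.*

The recovery threshold is asymptotically $\sigma\sqrt{8\log n}$ [5], so the theorem includes instances on which the semidefinite relaxation is exact. Each iteration writes $n$ rows, so the total time is at least $n^2/\log^cn$. By (7), part (b) covers cubic-regularized Newton with sufficient decrease and any regularizers $L_t\ge\sigma^2n\operatorname{polylog}n$, with no further safeguard. Hence the bound $n\cdot\epsilon^{-3/2}\cdot\operatorname{poly}(r,d)$ cannot hold for that method with a constant independent of $n$ and $\mu$.

**Why the method is slow.** Away from the boundary, a row barely feels the barrier. The Newton equation then moves it by an affine function of its data point and its initial position, and this function is the same for all such rows. Feasibility prevents any entry from crossing zero. So the rows that newly reach the boundary in one step lie in one of $r$ thin slabs, and a spread start puts few rows in any slab. On the other hand, the Hessian retains negative curvature until a sizable fraction of the rows have been affected by the barrier. The main work is to control the accumulated deviation from affine motion without knowing the trajectory.

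**Scope.** We do not prove a matching upper bound, and at fixed $\mu/\Lambda$ our bound does not grow with $n$. The unperturbed start and inexact steps, such as truncated conjugate gradients, are not covered. The pseudocode in the appendix of [19] tests only for a decrease in the objective, so our results apply to those of its runs that meet the stated conditions. Finally, the bounds concern second-order criticality. They do not preclude extracting good labels from an earlier iterate.

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
2. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
3. C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
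4. C. Cartis, N. Gould, Ph. Toint. Adaptive cubic regularisation methods for unconstrained optimization, Part I. *Math. Program.*, 2011.
5. X. Chen, Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 2021.
6. P. Dvurechensky, M. Staudigl. Barrier algorithms for constrained non-convex optimization. arXiv:2404.18724.
7. N. Boumal. *An Introduction to Optimization on Smooth Manifolds.* Cambridge University Press, 2023.
8. O. Hinder, Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404.
9. V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
10. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
11. J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
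12. Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
13. M. O'Neill, S. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. arXiv:1904.03563.
14. J. Peng, Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 2007.
15. M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Math. Program.*, 1993.
16. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
17. M. Todd, Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 1996.
18. M. H. Wright. Why a pure primal Newton barrier step may be infeasible. *SIAM J. Optim.*, 1995.
19. P. Xu, C.-Y. Hou, X. Chen, R. Y. Zhang. Scalable second-order Riemannian optimization for $K$-means clustering. arXiv:2509.21675.
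20. P. Xu, N. Koganti, V. Kindratenko, X. Chen. GEM-KMeans: Memory-efficient and accurate clustering on massive scale with GPU optimization. arXiv:2609.36074.
21. R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717.
22. Y. Zhuang, X. Chen, Y. Yang, R. Y. Zhang. Statistically optimal $K$-means clustering via nonnegative low-rank semidefinite programming. *ICLR*, 2024.

## Appendix A: The Newton Equation, Row by Row

In Appendices A and B we divide $f$, $g$, $H$ and $\lambda$ by $n\Lambda$. Put $A=XX^\top/(n\Lambda)$ and $\nu_t=\mu_t/\Lambda\le\nu$. Then $0\preceq A\preceq\Pi$, and the top eigenvalue of $A$ is one.

Assumption 1.1 has two consequences. The nonzero eigenvalues of $A$ are at least $1/R$. Also $n\Pi_{ii}=1+X_i^\top\Sigma^{-1}X_i\le R^2$, so every rescaled row of an affine matrix $B$ has norm at most $R\|B\|$.

### A.1 Derivatives

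Let $W$ be the entrywise reciprocal of $U$, and let $\dot U=P\hat Q+U\Omega$. Expanding (2) gives
$$U^+=U+\dot U+P\hat Q\Omega+\tfrac12U\Omega^2-\frac{\|P\|^2}{2k}V\hat Q+O(\|\xi\|^3).$$
The retraction is second order [7, Sec. 5.12], so this expansion determines the Riemannian derivatives:
$$
\langle g,\xi\rangle=-2\langle AV,P\rangle-\frac{\nu_t}n\langle W,\dot U\rangle,\tag{9}
$$
$$
\langle H\xi,\xi\rangle=(2\rho-\chi)\|P\|^2-2\langle AP,P\rangle+\frac{\nu_t}n\Big(\|W\circ\dot U\|^2-\langle W,2P\hat Q\Omega+U\Omega^2\rangle\Big).\tag{10}
$$
Here
$$
\rho=\frac{\langle AV,V\rangle}k,\qquad\chi=-\frac{\nu_t}{nk}\langle W,V\hat Q\rangle=\frac{\nu_t}k\sum_j\Big(\frac{q_j}n\sum_i\frac1{u_{ij}}-1\Big).
$$
Assumption 1.2 gives $\rho\le\|\Pi V\|^2/k\le1-1/(kR^2)$, and Jensen's inequality with (3) gives the sign of $\chi$. Thus
$$\rho\le1-R^{-3},\qquad\chi\ge0.\tag{11}$$

### A.2 Splitting the step

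Put $\eta=\lambda+2\rho-\chi$ and suppose $\eta>0$. The normal space of $\mathcal V$ consists of the matrices $bV+\mathbf 1c^\top$. The $P$-block of (4) therefore says that $P=Y+E$, where, for some scalar $b$ and vector $c$,
$$
\eta Y=bV+\mathbf 1c^\top+2A(P+\tau V),\tag{12}
$$
$$
\eta e_i=\nu_t\hat Q\Big[(\tau I+\Omega)u_i^{-1}-u_i^{-2}\circ\big(\hat Q^\top p_i+\Omega^\top u_i\big)\Big].\tag{13}
$$
Powers of vectors are entrywise. Note that $Y$ is a scalar multiple of $V$ plus an affine matrix.

Let $m_i=\min_ju_{ij}$. Since $\langle q,u_i\rangle=1$ and $\sum_jq_j\ge1$, we have $0<m_i\le1$. We claim that
$$
\|e_i\|\le\frac\nu\eta\left[\frac{\sqrt r\,(1+\|\xi\|)}{m_i}+\frac{\min\{\|p_i\|,\|y_i\|\}+\|\xi\|\|u_i\|}{m_i^2}\right].\tag{14}
$$
The version with $p_i$ is immediate from (13). For the version with $y_i$, substitute $p_i=y_i+e_i$ and move the $e_i$ term to the left. The matrix multiplying $e_i$ is then $\eta I+\nu_t\hat Q\operatorname{diag}(u_i^{-2})\hat Q^\top\succeq\eta I$.

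### A.3 Most rows determine the affine part

For $S\subseteq[n]$, let $Y_S$ denote $Y$ with the rows outside $S$ set to zero.

**Lemma 2.** *Suppose $\delta+R\sqrt{2\delta}\le1/(6R^2)$. Let $S$ omit at most $2\delta n$ rows, and let $Z$ satisfy $\|z_i\|\le\delta$ on $S$. If $Y=(V_0+Z)\Gamma+B$, where $\Gamma$ is any matrix with $r-1$ rows and $B$ is affine, then*
$$\|\Gamma\|+\|B\|\le6R^2\|Y_S\|.$$
*Moreover, $\|y_i\|\le12R^3\|Y_S\|$ for every $i$ with $\|z_i\|\le\delta$, whether or not $i\in S$.*

*Proof.* Put $Y'=V_0\Gamma+B$ and $M=\|\Gamma\|+\|B\|$. Applying $I-\Pi$ and Assumption 2.1 gives $\|\Gamma\|\le R\|Y'\|$. Also $\|B\|\le\|Y'\|+\sqrt k\|\Gamma\|$. Hence $M\le3R^2\|Y'\|$.

Each rescaled row of $Y'$ has norm at most $RM$. Therefore
$$\|Y'\|\le\|Y_S\|+(\delta+R\sqrt{2\delta})M\le\|Y_S\|+\frac M{6R^2},$$
which proves the first claim. The second follows from $\|y_i\|\le(R+\delta)M$. ∎

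## Appendix B: Proof of Theorem 1

Throughout, $C$ denotes a positive quantity bounded by an absolute power of $R$. It may change from line to line, but it does not depend on $t$, $\delta$ or $c_0$. Take $\delta=R^{-c_2}$, with $c_2$ a sufficiently large absolute constant, and set $c_1=10c_2$. We may assume $T\ge1$. Define
$$h=\frac{\delta^2}\beta,\qquad\ell=\frac hT.$$
In both cases of the theorem, $T\le\delta^{10}N$ and $\beta^3\nu\le\delta^{10}$. Consequently
$$\frac1{\beta N}\le\ell\le h,\qquad\nu\le\delta h^2.\tag{15}$$

Let $E_t$ be the matrix (13) at step $t$. The *good rows* at time $t$ are
$$G_t=\Big\{i:\sum_{t'<t}\|e_{t',i}\|\le\ell\Big\}.$$
We prove the following by induction for $t\le T$.

> **Invariant.** The set $G_t$ omits at most $\delta n$ rows, and
> $$V_t=\alpha_t(V_0+Z_t)+B_t,\qquad Z_t=\sum_{t'<t}\frac{E_{t'}}{\zeta_{t'}\alpha_{t'+1}},$$
> where $B_t$ is affine and $|\alpha_t|\ge1/(4R^2)$.

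At $t=0$, take $\alpha_0=1$ and $B_0=0$. Now suppose the invariant holds at all times up to some $t<T$. Since $\zeta_{t'}\ge1$, every good row satisfies $\|z_{t,i}\|\le4R^2\ell\le\delta$. So Lemma 2 applies on any subset of $G_t$ that omits at most $2\delta n$ rows in total.

Steps 1–4 apply at every time up to $t$. We drop the time index where possible.

### Step 1: Few good rows are near the boundary

Lemma 2 applied to $V$ gives $|\alpha|+\|B\|\le C$. It also gives $\|v_i\|\le C$, and hence $\|u_i\|\le C$, on $G$.

The $j$th column of $U$ equals $(V_0+Z)\alpha\hat Q\mathbf e_j$ plus an affine vector. By Lemma 2 and positivity,
$$1-q_j^2=\|\hat Q\mathbf e_j\|^2\le\frac Cn\sum_{i\in G}u_{ij}^2\le\frac Cn\sum_iu_{ij}=Cq_j.$$
Hence
$$q_j\ge1/C\qquad\text{for all }j.\tag{16}$$
We fix $c_0$ so that $R^{-c_0}$ is at most half of this lower bound. It also follows that $\|\hat Q\mathbf e_j\|^2=\sum_{j'\ne j}q_{j'}^2\ge1/C$.

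Suppose $i\in G$ and $u_{ij}\le x$. Feasibility gives $|u_{ij}|\le x$. Divide by $\alpha\|\hat Q\mathbf e_j\|$ and use $\|z_i\|\le4R^2\ell$. This yields
$$|\langle\theta_j,v_{0,i}\rangle+\varphi_j(X_i)|\le C(x+\ell),$$
where the unit vector $\theta_j$ and the affine function $\varphi_j$ do not depend on $i$. By (15), Assumption 2.2 applies. Summing over $j$ gives
$$
\frac1n\#\{i\in G:m_i\le x\}\le C\beta(x+\ell)\qquad(x\ge0).\tag{17}
$$
In particular, the set $S=\{i\in G:m_i\ge h\}$ omits at most $(\delta+C\delta^2)n\le2\delta n$ rows.

### Step 2: Negative curvature

For a tangent vector $\xi'=(P',0)$ with $P'$ supported on $S$ and $\|P'\|=1$, equations (10) and (15) give
$$
\langle H\xi',\xi'\rangle\le2\rho-\chi-2\langle AP',P'\rangle+\delta.\tag{18}
$$

Let $\phi$ be a unit top eigenvector of $A$. It is affine and orthogonal to $\mathbf 1$. Let $\phi'$ be its orthogonal projection onto the vectors that are supported on $S$ and sum to zero. Then
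$$\|\phi'\|^2=1-\|\phi_{S^c}\|^2-\frac{(\mathbf 1^\top\phi_{S^c})^2}{|S|}\ge1-2\|\phi_{S^c}\|^2\ge1-4\delta R^2,$$
and $\langle A\phi',\phi'\rangle\ge\langle\phi,\phi'\rangle^2=\|\phi'\|^4$.

Since $r-1\ge2$, there is a unit vector $\theta$ orthogonal to $V^\top\phi'$. The matrix $P'=\phi'\theta^\top/\|\phi'\|$ is tangent. By (18) and (11),
$$
\lambda_{\min}(H)\le2\rho-\chi-2+9\delta R^2\le-R^{-3}.\tag{19}
$$
This is the conclusion of the theorem at the current time. Combining (19) with $H+\lambda I\succeq0$ also gives
$$
\lambda\ge R^{-3},\qquad1\le\eta\le\lambda+2\le C\lambda.\tag{20}
$$
In particular, the splitting in Appendix A.2 is defined.

### Step 3: The error in one step

Put $a=\nu/\eta\le\nu$. On $S$, use (14) with $p_i$ and the bound $a/h^2\le\delta$. This gives $\|E_S\|\le C(a/h+\|\xi\|)$. The same bound then holds for $Y_S=P_S-E_S$.

By (12) and the invariant, Lemma 2 applies to $Y$. Thus $\|y_i\|\le C(a/h+\|\xi\|)$ on all of $G$. Now (14), used with $y_i$, gives
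$$\|e_i\|\le C\Big(\frac a{m_i}+\frac{a\|\xi\|+a^2/h}{m_i^2}\Big)\qquad(i\in G).$$
So $\min\{1,\|e_i\|/\ell\}\le\psi(m_i)$, where
$$\psi(x)=\min\Big\{1,\ \frac{Ca}{\ell x}+\frac{C(a\|\xi\|+a^2/h)}{\ell x^2}\Big\}.$$

The function $\psi$ is nonincreasing. Applying (17) to its superlevel sets and integrating over the levels gives
$$\frac1n\sum_{i\in G}\psi(m_i)\le C\beta\Big(\ell+\int_0^1\psi(x)\,dx\Big).$$
For $w\ge0$ we have
$$\int_0^1\min\{1,w/x\}\,dx\le\ell+w\log(1/\ell),\qquad\int_0^1\min\{1,w/x^2\}\,dx\le2\sqrt w.$$
Using these and $h\ge\ell$, we conclude that
$$
\frac1n\sum_{i\in G}\min\Big\{1,\frac{\|e_i\|}\ell\Big\}\le C\beta\left(\ell+\frac{a\log(1/\ell)}\ell+\sqrt{\frac{a\|\xi\|}\ell}\right).\tag{21}
$$

### Step 4: Summability for full steps

This step is needed only in case (b). Put
$$\Phi_t=\langle AV_t,V_t\rangle-\nu_t\Psi(U_t)\le k.$$
At a fixed weight, $\Phi$ equals $-f$ up to a constant. Lowering the weight cannot decrease $\Phi$, because $\Psi\ge0$. Hence (5) gives
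$$
\Phi_{t+1}-\Phi_t\ge\frac1R\big(|\langle g_t,\xi_t\rangle|+\lambda_t\|\xi_t\|^2\big).\tag{22}
$$
The hypothesis of (b) says that $\Phi_0\ge\nu$. Thus $\nu\le\Phi_t\le k$ throughout the run, and the total decrease is at most $k$.

We next show that the gradient is large on $S$. Project $AV$ orthogonally onto the tangent matrices supported on $S$. The projection has the form $Y'_S$, where $Y'=AV-\mathbf 1c^\top-bV$ for some $b$ and $c$. Lemma 2 gives
$$|b\alpha|+\|AV-\mathbf 1c^\top-bB\|\le C\|Y'_S\|.$$
Since $|\alpha|\ge1/C$, $\|B\|\le C$ and $\mathbf 1^\top AV=0$, it follows that $\|AV\|\le C\|Y'_S\|$. Moreover, $\|AV\|^2\ge\langle AV,V\rangle/R\ge\Phi/R$.

Let $\xi'=(Y'_S/\|Y'_S\|,0)$. By (15), $\nu/h\le\sqrt{\delta\nu}\le\sqrt{\delta\Phi}$. So (9) gives
$$-\langle g,\xi'\rangle\ge2\|Y'_S\|-\frac{\nu\sqrt r}h\ge\frac{\sqrt\Phi}C.$$
By (18), $\langle(H+\lambda I)\xi',\xi'\rangle\le2\eta$. Since $\tau=1$, the Cauchy–Schwarz inequality for the form $H+\lambda I$ yields
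$$|\langle g,\xi\rangle|=\langle(H+\lambda I)\xi,\xi\rangle\ge\frac{\langle g,\xi'\rangle^2}{2\eta}\ge\frac\Phi{C\eta}.$$

Thus $\Phi_{t'+1}\ge\Phi_{t'}(1+1/(C\eta_{t'}))$ for all $t'\le t$. Write $\mathcal L=\log(3+1/\nu)$. Taking logarithms, and separately summing (22) with the help of (20), gives
$$
\sum_{t'\le t}\frac1{\eta_{t'}}\le C\mathcal L,\qquad\sum_{t'\le t}\eta_{t'}\|\xi_{t'}\|^2\le C.\tag{23}
$$

### Step 5: Most rows remain good

A row outside $G_{t+1}$ has accumulated error greater than $\ell$ over steps at whose start it was good. Its truncated errors $\min\{1,\|e_{t',i}\|/\ell\}$ over those steps sum to at least one. Summing (21) therefore gives
$$
\frac{|G_{t+1}^c|}n\le C\delta^2+\frac{C\beta\log(1/\ell)}\ell\sum_{t'\le t}a_{t'}+\frac{C\beta}{\sqrt\ell}\sum_{t'\le t}\sqrt{a_{t'}\|\xi_{t'}\|}.\tag{24}
$$

*Case (a).* The two sums are at most $\nu T$ and $C\sqrt\nu\,T$. Also $\beta^3\nu T^3\le\delta^{30}$. Using $\log(1/\ell)\le1/\ell$, the last two terms of (24) are at most
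$$\frac{C\beta^3\nu T^3}{\delta^4}+\frac{C(\beta^3\nu T^3)^{1/2}}\delta\le C\delta^2.$$

*Case (b).* By (23), the first sum is at most $C\nu\mathcal L$. By Hölder's inequality, the second is
$$\sqrt\nu\sum_{t'\le t}\big(\eta_{t'}\|\xi_{t'}\|^2\big)^{1/4}\eta_{t'}^{-3/4}\le C\sqrt\nu\,\mathcal L^{3/4}.$$
Here $\beta^3\nu T\mathcal L^2\le\delta^{10}$. This implies $\ell\ge\nu$, so $\log(1/\ell)\le\mathcal L$. The last two terms of (24) are at most
$$\frac{C\beta^2\nu T\mathcal L^2}{\delta^2}+\frac{C(\beta^3\nu T\mathcal L^{3/2})^{1/2}}\delta\le C\delta^2.$$

In both cases, $G_{t+1}$ omits at most $C\delta^2n\le\delta n$ rows.

### Step 6: The start is not forgotten

By (2) and (12), there are a scalar $\alpha_{t+1}$ and an affine matrix $B_{t+1}$ such that
$$V_{t+1}=\alpha_{t+1}(V_0+Z_t)+B_{t+1}+E_t/\zeta_t.\tag{25}$$
On $G_{t+1}$ we have $\|e_{t,i}\|\le\ell$. Applying Lemma 2 to $V_{t+1}-E_t/\zeta_t$ on this set gives $\|B_{t+1}\|\le C$.

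We use the guard to control the remaining rows. The matrix $(I+\Omega)(I-\Omega^2)^{-1/2}$ rotates by the arctangents of the singular values of $\Omega$, so $\|q_{t+1}-q_t\|\le\|\xi_t\|$. Either alternative in (6), together with (16), thus gives $\min_jq_{t+1,j}\ge1/C$. By (3) and positivity, every row then satisfies
$$\|v_{t+1,i}\|\le\|u_{t+1,i}\|\le\frac1{\min_jq_{t+1,j}}\le C.$$

Now apply Assumption 1.2, and split the rows into $G_{t+1}$ and its complement:
$$\frac1R\le\|V_{t+1}-B_{t+1}\|\le|\alpha_{t+1}|(\sqrt k+\delta)+\ell+C\sqrt\delta\le2R|\alpha_{t+1}|+\frac1{2R}.$$
Hence $|\alpha_{t+1}|\ge1/(4R^2)$. Absorbing $E_t/(\zeta_t\alpha_{t+1})$ into $Z_t$ turns (25) into the invariant at time $t+1$.

This closes the induction, and (19) holds for every $t<T$. Multiplying by $n\Lambda$ proves the theorem. ∎

## Appendix C: Proof of Lemma 1

Let $w_i$ be the perturbed rows before centering and rescaling, and let $\bar w$ be their mean. Then $v_{0,i}=(w_i-\bar w)/\vartheta$ with $|\vartheta-1|\le s$. Also $\|w_i\|\le\sqrt{nk}+1\le nr$.

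The unit ball of $\mathbb R^{r-1}$ contains the double cone over any central section. So the section's volume is at most $(r-1)/2$ times the ball's. Consequently, for a fixed unit $\theta$, the variables $\langle\theta,w_i\rangle$ are independent and have densities at most $r/(2s)$.

For a large absolute constant $c'$, put
$$M=\lceil c'(r+d)\log(nr/s)\rceil,\qquad x_0=\frac{sM}{24rn}.$$
Take an $x_0/(nr)$-net of the unit sphere with at most $(1+48n^2r^2/s)^r$ points [10, Sec. 4.2]. Let $J$ be a nonempty index set counted in Assumption 2.2 with $x=x_0$. For some net point $\theta$, the system
$$\big|\langle\theta,w_i\rangle+\langle\gamma,(1,X_i)\rangle\big|\le3x_0\qquad(i\in J)\tag{26}$$
has a solution $\gamma\in\mathbb R^{d+1}$.

Restrict $\gamma$ to the span of the vectors $(1,X_i)$ with $i\in J$. The solutions then form a polytope, and we choose a vertex. It is determined by at most $d+1$ tight constraints whose vectors form a basis of that span. There are at most $(2n+1)^{d+1}$ choices of these indices and their signs.

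Fix the net point and one such choice, and condition on the chosen rows. This fixes $\gamma$. Each other index satisfies the inequality in (26) independently, with probability at most $3rx_0/s=M/(8n)$. By the Chernoff bound [10, Sec. 2.3], the probability that at least $M$ of them do so is at most $\exp(-M)$.

A union bound shows that, with probability at least $1-1/n$, every such $J$ has at most $M+d+1\le2M$ elements. A slab of half-width $x\ge x_0$ is covered by at most $2x/x_0$ slabs of half-width $x_0$. It therefore contains at most $4Mx/x_0=96rnx/s$ indices. This is the claim with $\beta=96r/s$ and $N=n/(4M)$. ∎

## Appendix D: Proof of Theorem 2

By scaling, take $\sigma=1$. Implicit constants in this appendix may depend on $r$ and $d$.

Let $\pi_a$ be the fraction of points in cluster $a$, and let $\varepsilon_i$ be $X_i$ minus the sample mean of its cluster. With probability tending to one, the following hold for a constant $\kappa=\kappa(K)>0$.

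1. $\frac12I\preceq\frac1n\sum_i\varepsilon_i\varepsilon_i^\top\preceq4I$.
2. After centering, $\max_i\|X_i\|\le2\log n$.
3. For every unit $\theta\in\mathbb R^d$, each cluster contains at least $\kappa n$ indices with $\langle\theta,\varepsilon_i\rangle\le-5$.

These follow from the law of large numbers, the Gaussian tail bound, and uniform convergence of empirical measures over halfspaces [9]. The first two give $\frac12\le\lambda_{\min}(\Sigma)\le\Lambda\le4\log^2n$, and they imply Assumption 1.1 for large $n$.

### D.1 No feasible factor is nearly affine

Take any feasible point and regress its columns on the data:
$$u_{ij}=q_j+\langle b_j,X_i\rangle+w_{ij}.$$
Put $\omega_j^2=\frac1n\sum_iw_{ij}^2$, $\omega^2=\sum_j\omega_j^2$ and $b^2=\sum_j\|b_j\|^2$. Then $\omega=\|(I-\Pi)V\|$, and
$$k\le\Lambda b^2+\omega^2.\tag{27}$$

Let $\bar u_a$ be the mean of $u_i$ over cluster $a$, and put $\gamma_j=\min_a\bar u_{aj}$. For $i$ in cluster $a$,
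$$u_{ij}=\bar u_{aj}+\langle b_j,\varepsilon_i\rangle+w'_{ij},\tag{28}$$
where $w'_{ij}$ is $w_{ij}$ centered within its cluster. Its mean square over all $i$ is at most $\omega_j^2$.

First we use positivity. In a cluster attaining $\gamma_j$, at least $\kappa n$ indices satisfy $w'_{ij}\ge5\|b_j\|-\gamma_j$. Hence $5\|b_j\|\le\gamma_j+\omega_j/\sqrt\kappa$, and so
$$5b\le\|\gamma\|+\omega/\sqrt\kappa.\tag{29}$$

Next we use the equality constraints. By (3), $\langle\bar u_a,q\rangle=1$ for each of the $K$ clusters, and $q=\sum_a\pi_a\bar u_a$. Also $\frac1n\sum_i\|u_i\|^2=K$. The total within-cluster variance of the rows is therefore
$$K-\sum_a\pi_a\|\bar u_a\|^2=\sum_a\sum_{a'\ne a}\pi_{a'}\langle\bar u_a,\bar u_{a'}\rangle\ge(K-1)\|\gamma\|^2.$$
By (28), the same variance is at most $(2b+\omega)^2$. Thus $\|\gamma\|\le2b+\omega$.

Substituting into (29) gives $3b\le(1+\kappa^{-1/2})\omega$. Now (27) shows that $1/\omega=O(\sqrt{1+\Lambda})=O(\log n)$, uniformly over feasible points. Assumption 1.2 follows for large $n$.

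### D.2 The start

The unperturbed point satisfies $\|\bar v_i\|=\sqrt k$ and $\bar V^\top\bar V=\frac k{r-1}I$. Its smallest rescaled entry is
$$\frac1{\sqrt r}\Big(1-\sqrt{\frac k{r-1}}\Big)\ge\frac1{2r^{3/2}}.$$
The perturbation moves each rescaled row by at most $(2+\sqrt k)s/(1-s)\le1/(4r^{3/2})$. Hence the start is feasible, its rescaled rows are $O(1)$, and $\Psi(U_0)\le r\log(4r)$. The least singular value of $V_0$ is at least $1/(2\sqrt r)$.

The matrix $V_0$ is centered and independent of the data. So $\mathbb E\|X^\top V_0\|^2$ equals $k$ times the trace of the mixture covariance, which is $O(\log^2n)$. By Markov's inequality, with probability tending to one,
$$\|X^\top V_0\|^2\le\log^3n.\tag{30}$$
It follows that $\|\Pi V_0\|^2\le2\log^3n/n$, which proves Assumption 2.1. Lemma 1 gives Assumption 2.2 with $\beta=96r/s$ and $n/N=O(\log n)$.

None of these events depends on $\mu$ or on the run.

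### D.3 The barrier weight

In case (a), $\beta^3\nu=O(n^{-3})$. Theorem 1(a) then gives $T>n/\log^cn$ for a suitable absolute constant $c$ and all large $n$.

In case (b), note that
$$-\sum_{i,j}\log(U_0)_{ij}=n\Psi(U_0)+\frac{nr}2\log(nr)\ge\frac{nr}2\log n.$$
So the tuning rule (8) implies
$$\mu n\le\frac{40\,\|X^\top V_0\|^2}{r\log n}.$$
Since $\Psi(U_0)=O(1)$, the initial condition of Theorem 1(b) holds for large $n$. By (30), we also have $\nu=O(\log^2n/n)$. As $s$ is fixed, $\beta=O(1)$, and Theorem 1(b) again gives $T>n/\log^cn$.

In both cases, $\lambda_{\min}(H_t)\le-n\Lambda/R^3\le-n/(2\log^9n)$ for all $t<T$. ∎
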